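# Proportionality from Minimax Regret: Welfare Guarantees of Approval-Based Multiwinner Rules under Unknown Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is proportionality the best compromise between individual excellence and diversity? Lackner and Skowron conjectured a characterization of this kind, and gave it up after finding a non-proportional rule with better guarantees for both objectives. We obtain such a characterization when each voter has her own unknown concave utility for representatives. The regret of a rule is its worst-case loss in average utility, for utilities in $[0,1]$.

On arbitrary profiles, Proportional Approval Voting (PAV) has regret $1/2$, the minimum among deterministic rules. Its regret tends to the optimal value $1/4$ as the worth of a single seat tends to zero. On party-list profiles, PAV is exactly optimal among deterministic rules for every bound $1/L$ on the worth of a seat, and no other Thiele method has this property.

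Conversely, with divisible seats, the proportional allocation is the unique regret minimizer on every party-list profile. If voters may approve several parties, an allocation keeps regret at most $1/4$ under replication of the election if and only if it satisfies a strengthening of the core. We also determine the optimal multiplicative guarantees for committees of size $k$: they are $(2+o(1))/\sqrt k$ for individual utility functions and $(1+o(1))\ln\ln k/\ln k$ for a common one.

## 1 Introduction

An approval-based multiwinner rule chooses $k$ candidates on the basis of the sets of candidates that the voters approve. Which committee serves the voters best depends on what they want from it. A reader of a recommendation list may profit from every item she likes. A resident who needs a clinic may be content with one convenient location. The first attitude calls for *individual excellence*, formalized by Approval Voting (AV). The second calls for *diversity*, formalized by the Chamberlin–Courant rule (CC).

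Lackner and Skowron (2020) measured how well the standard rules approximate these two objectives. They report that they first expected proportionality to be characterized as a compromise between the two. Their results pointed the other way. Every proportional rule has a utilitarian guarantee of $O(1/\sqrt k)$, whereas a rule that simply divides the seats between CC and AV can beat all proportional rules on both objectives. They concluded that proportionality is a separate, third criterion, and they left other utility functions for future work.

That comparison assumes that either all voters are of the AV type or all are of the CC type. An electorate may contain both types and everything in between, and approval ballots do not reveal who is of which type. We therefore consider a designer who cares only about total utility but does not know the voters' utility functions. Her objective mentions no quotas or entitlements. We show that it nevertheless leads to proportional seat shares, to the D'Hondt method, and to PAV.

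### 1.1 Methodology

Each voter's utility is a nondecreasing concave function of the number of committee members she approves. We evaluate rules in two ways.

**Regret.** Utilities lie in $[0,1]$, and we bound the loss in average utility relative to a designer who knows them. A parameter $L$, the *resolution*, says that no single seat is worth more than $1/L$ to any voter. The case $L=1$ imposes no restriction.

**Multiplicative guarantees.** The first representative is worth $1$, as under AV and CC, and we bound the ratio of achieved to optimal welfare. The *individual guarantee* allows each voter her own utility function. The *common guarantee* assumes one unknown function shared by all voters.

| | regret, $L=1$ | regret, $L\to\infty$ | individual guarantee |
|---|---|---|---|
| AV, CC, $\alpha$-CC-AV | $1$ | $1$ | $\le 3/k$ |
| Equal Shares | $\ge 1/2$ | $\ge 1/4+1/88$ | – |
| **PAV** | $\mathbf{1/2}$ | $\mathbf{1/4}$ | $\ge 2/(\sqrt k+5)$ |
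| every deterministic rule | $\ge 1/2$ | $\ge 1/4$ | $\le 2/\sqrt k$ |
| randomized rule of Theorem 3 | $\le(1+\varepsilon)/e$ | $\le(1+\varepsilon)/4$ | – |

*Table 1: Worst-case bounds over arbitrary profiles. Lower regret and higher guarantees are better. A dash marks a case that we do not analyze.*

### 1.2 Contribution

- **PAV is minimax optimal.** On party-list profiles we determine the least regret of a deterministic rule at every resolution. PAV attains all these values, and it is the only Thiele method that does (Theorem 1). On arbitrary profiles, PAV is exactly optimal among deterministic rules for $L=1$ and in the limit $L\to\infty$ (Theorem 2).

- **Minimizing regret forces proportionality.** With divisible seats, the proportional allocation is the unique regret minimizer on each party-list profile (Theorem 4). Suppose now that voters approve sets of parties and that the electorate splits into small independent parts. Then the regret in excess of $1/4$ measures the violation of an averaged core condition, up to a factor of four and a small additive error (Theorem 5). Neither result assumes any axiom about the rule.

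- **Randomization helps.** A polynomial-time lottery has regret arbitrarily close to $1/e$ for $L=1$. No polynomial-time rule does better unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3).

- **With individual utilities, the $\sqrt k$ loss is unavoidable.** No rule, proportional or not, has an individual guarantee above $2/\sqrt k$, and PAV attains this bound asymptotically (Theorem 6). With a common utility function, the optimal guarantee is $(1+o(1))\ln\ln k/\ln k$ (Theorem 7).

### 1.3 Related Work

Elkind et al. (2022) and Brill and Peters (2024) determined the price of proportionality for the AV and CC objectives. In particular, proportional rules can achieve a utilitarian guarantee of $2/\sqrt k-1/k$ and a representation guarantee of $3/4$. Skowron (2021) studied the tradeoff between proportionality and AV welfare for Thiele methods. These papers fix the utility function and treat proportionality as a constraint. Likewise, the known characterizations of PAV assume a proportionality axiom (Aziz et al., 2017; Lackner and Skowron, 2021). Koriyama et al. (2013) derive *degressive* proportionality from utilitarianism with a given concave utility function, in a model of weighted voting.

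Minimax regret goes back to Savage (1951). Caragiannis et al. (2017) study regret and distortion for committees, with ranked ballots and voters who value only their best member. Goel and Meyerson (2006) obtain logarithmic simultaneous approximations of symmetric concave objectives in resource allocation.

With divisible seats, the Nash product rule satisfies the core and average fair share (Fain et al., 2016; Aziz et al., 2019), and its outcomes are the limits of PAV outcomes (Gölz and Yaghoubizade, 2026). Theorem 5 derives these fairness conditions from a bound on welfare loss.

We borrow two tools. Lemma 2 is the exchange argument that Lackner and Skowron (2020) use for the representation guarantee of PAV. Rounding a concave relaxation and comparing with a Poisson variable, as in Theorem 3, is standard for a known utility function (Dudycz et al., 2020; Barman et al., 2021; Peters et al., 2026).

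### 1.4 Structure of the Paper

Section 2 fixes notation. Section 3 bounds the regret of rules, and Section 4 derives proportionality from optimal regret. Section 5 treats multiplicative guarantees, and Section 6 lists open questions. Proofs omitted from the main text are in the appendix.

## 2 Basic Definitions and Multiwinner Voting Rules

Let $C$ be a set of candidates and $N=\{1,\dots,n\}$ a set of voters. A *profile* $A$ assigns each voter $i$ a nonempty approval set $A(i)\subseteq C$. A *committee* is a set of $k\ge1$ candidates. For $X\subseteq C$ we write $u_i(X)=|A(i)\cap X|$ and $N(X)=\{i:u_i(X)\ge1\}$, and we abbreviate $N(\{c\})$ to $N(c)$. We write $a^+=\max(a,0)$.

A *rule* maps each pair $(A,k)$ to a nonempty set of winning committees. Rules are deterministic unless stated otherwise. A *randomized rule* returns a lottery over committees and is evaluated by expected utility, with the utility functions fixed before the draw.

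In a *party-list profile*, any two approval sets are equal or disjoint. Voters with the same approval set form a *party*, and that set is the party's *list*.

We consider the following rules.

**Thiele methods.** Given a nondecreasing function $F:\{0,1,\dots\}\to\mathbb R$ with $F(0)=0$, select the committees maximizing $\sum_iF(u_i(W))$. AV has $F(j)=j$, CC has $F(j)=\min(j,1)$, and PAV has $F(j)=H(j)=\sum_{t\le j}1/t$. On party-list profiles, PAV is the D'Hondt method (Brill et al., 2018).

**$\alpha$-CC-AV** (Lackner and Skowron, 2020). Choose $\lceil\alpha k\rceil$ candidates with maximum CC score and fill the remaining seats by AV.

**Equal Shares** (Peters and Skowron, 2020). Each voter has a budget of $k/n$, and each candidate costs $1$. Repeatedly buy the candidate whose supporters can pay for it with the smallest maximum payment. Seats left at the end may be filled in any way.

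A *utility function* is a nondecreasing concave function $f:\{0,\dots,k\}\to\mathbb R$ with $f(0)=0$.

## 3 Worst-Case Regret of Multiwinner Rules

**Definition 1.** Let $L\ge1$ be an integer. A utility function has *resolution* $L$ if $f(k)\le1$ and $f(1)\le1/L$. The *regret* of a committee $W$ is
$$
\operatorname{reg}_L(A,W)=\max_{T}\ \sup_{f_1,\dots,f_n}\ \frac1n\sum_{i\in N}\Big(f_i(u_i(T))-f_i(u_i(W))\Big),
$$
where $T$ ranges over committees and each $f_i$ over utility functions of resolution $L$. The regret $\operatorname{reg}_L(\mathcal R)$ of a rule is the supremum over all profiles, committee sizes and winning committees. It is nonincreasing in $L$, and we denote its limit by $\operatorname{reg}_\infty(\mathcal R)$.

When $W$ and $T$ are clear from the context, we write $u_i=u_i(W)$ and $v_i=u_i(T)$.

**Lemma 1.** *Let $g_L(u,v)=(v-u)^+/\max(v,L)$. Then $\operatorname{reg}_L(A,W)=\max_T\frac1n\sum_ig_L(u_i,v_i)$.*

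*Proof.* Let $v>u$. Concavity gives $f(v)-f(u)\le(v-u)f(v)/v$ and $f(v)/v\le\min(1/v,1/L)$. Equality holds for $f(j)=\min(1,j/\max(v,L))$. For $v\le u$, the difference is at most $0$, with equality for $f=0$. ∎

For $v\ge1$, the number $1-g_1(u,v)$ is the smaller of a voter's AV ratio $u/v$ and her CC ratio $\min(u,1)/\min(v,1)$. Regret at resolution $1$ thus applies the two classical criteria to each voter separately and then averages.

**Example 1.** Two parties have vote shares $\beta$ and $1-\beta$ and lists of length $k$. If the first party receives a fraction $x$ of the seats, the regret at resolution $1$ is $\max\{\beta(1-x),(1-\beta)x\}$. This expression is smallest exactly at $x=\beta$.

Dividing the seats between CC and AV gives no protection against regret.

**Proposition 1.** *For all $\alpha\in[0,1]$ and all $L$, the regret of $\alpha$-CC-AV is $1$. This includes AV and CC.*

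*Proof.* Take one party with two voters and $M$ parties with one voter each, all with lists of length $k$. Some winning committee gives each small party at most one seat. Another committee gives each of them $\lfloor k/M\rfloor$ seats. Letting $k\to\infty$ shows that the regret is at least $M/(M+2)$, and $M$ is arbitrary. ∎

On party-list profiles, the optimal regret turns out to be
$$
c_L=\frac{\lfloor(L+1)^2/4\rfloor}{L(L+1)} .
$$
We have $c_L=\frac14+\frac1{4L}$ for odd $L$ and $c_L=c_{L+1}$ for even $L$. The sequence $\frac12,\frac13,\frac13,\frac3{10},\dots$ is therefore nonincreasing with limit $\frac14$.

**Theorem 1.** *On party-list profiles:*

1. *every rule has regret at least $c_L$ at resolution $L$, even for arbitrarily large $k$;*
2. *PAV has regret at most $c_L$ at every resolution $L$;*
3. *PAV is the only Thiele method with regret at most $c_L$ at every resolution $L$.*

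*Proof.* (1) Let $a=\lceil L/2\rceil$, let $t\ge1$ be an integer, and let $k=taL$. Take $t(L+1)$ voters with disjoint lists of length $k$.

In any committee, the $ta$ worst-off voters together hold at most $ta(a-1)$ seats. Otherwise one of them holds at least $a$ seats, hence so does each of the other $t(L+1-a)$ voters, and the total exceeds $ta(a-1)+t(L+1-a)a=k$. Let $T$ give $L$ seats to each of the $ta$ worst-off voters. By Lemma 1, the regret is at least
$$
\frac{ta-ta(a-1)/L}{t(L+1)}=\frac{a(L+1-a)}{L(L+1)}=c_L .
$$

(2) For integers $v>u\ge0$ we have
$$
g_L(u,v)\le c_L\,\frac{v+1}{u+1}. \tag{1}
$$
Indeed, $(v-u)(u+1)\le\lfloor(v+1)^2/4\rfloor$. Hence $g_L(u,v)\frac{u+1}{v+1}$ is at most $c_v\le c_L$ if $v\ge L$, and at most $\frac{v+1}{4L}\le\frac14$ if $v<L$.

Let party $p$ have $n_p$ voters, $u_p$ seats in a PAV committee $W$, and $v_p$ seats in $T$. If every list is fully elected, the regret is $0$. Otherwise, let $\pi>0$ be the maximum of $n_p/(u_p+1)$ over the parties with an unelected candidate. No swap improves $W$, so $W$ contains only approved candidates and $n_p\ge\pi u_p$ for all $p$.

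It follows that every party satisfies
$$
n_p\,g_L(u_p,v_p)\le c_L\big(n_p+\pi(v_p-u_p)\big).
$$
If $v_p>u_p$, this follows from (1) and $n_p/(u_p+1)\le\pi$. Otherwise the left side is $0$ and the right side is nonnegative. Summing over $p$ and using $\sum_pv_p\le k=\sum_pu_p$ gives the bound.

(3) Let $F$ define a Thiele method with the stated property. If $F(1)=0$, then for $k=1$ an unapproved candidate can win, and the regret is $1$. We may therefore normalize $F(1)=1$.

*First, $F\le H$.* Otherwise, let $y$ be the least index with $F(y)>H(y)$. For all $j<y$,
$$
F(y)-F(j)>H(y)-H(j)\ge (y-j)/y .
$$
So there are positive integers $a,b$ with
$$
\frac1y<\frac ba<\min_{0\le j<y}\frac{F(y)-F(j)}{y-j}.
$$
Take one party with $a$ voters and $y$ candidates, and $y$ parties with $b$ voters and one candidate each. Let $k=y$. Giving $j$ seats to the first party scores $aF(j)+b(y-j)$, which is uniquely maximal at $j=y$. Electing the other $y$ candidates instead shows that the regret at resolution $1$ is at least $yb/(yb+a)>1/2=c_1$, a contradiction.

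*Second, $F=H$.* Otherwise, let $u+1$ be the least index at which $F<H$, and let $L=2u+1$. For every $j>u$ we have $F(j)-F(u)<(j-u)/(u+1)$. For $j=u+1$ this holds by the choice of $u$, and for larger $j$ it follows from $F\le H$. So there are positive integers $a,b$ with
$$
\max_{u<j\le L}\frac{F(j)-F(u)}{j-u}<\frac ba<\frac1{u+1}.
$$
Take one party with $a$ voters and $L$ candidates, $u+1$ parties with $b$ voters and one candidate each, and no further candidates. Let $k=L$. The first party gets some number $j\ge u$ of seats, and the score $aF(j)+b(L-j)$ is uniquely maximal at $j=u$. Giving it all $L$ seats instead shows that the regret at resolution $L$ is at least
$$
\frac{a}{a+(u+1)b}\cdot\frac{u+1}{L}>\frac{u+1}{2L}=c_L ,
$$
again a contradiction. ∎

We now pass to arbitrary profiles.

**Lemma 2.** *If $W$ is a PAV committee and $T$ is any committee, then $\sum_i v_i/(u_i+1)\le|N(W)|$.*

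*Proof.* Choose a bijection $c\mapsto c'$ from $T$ to $W$ that fixes $T\cap W$. For every $c\in T$,
$$
\sum_{i\in N(c)}\frac1{u_i+1}\le\sum_{i\in N(c')}\frac1{u_i}.
$$
This is clear if $c=c'$. Otherwise, replacing $c'$ by $c$ changes the PAV score by at least the left side minus the right side, and this change is not positive. Summing over $c\in T$ proves the claim. ∎

**Theorem 2.** *On arbitrary profiles, $\operatorname{reg}_L(\mathrm{PAV})\le\min\{\frac12,\frac14(1+\frac1L)^2\}$. Consequently, $\operatorname{reg}_1(\mathrm{PAV})=\frac12$ and $\operatorname{reg}_\infty(\mathrm{PAV})=\frac14$, and both values are the least possible for a deterministic rule.*

*Proof.* If $u=0$, then $g_1(u,v)\le\frac12+\frac v2$. If $u\ge1$, then $g_1(u,v)\le\frac v{4u}\le\frac v{2(u+1)}$. By Lemma 2,
$$
\sum_ig_L(u_i,v_i)\le\sum_ig_1(u_i,v_i)\le\frac{n-|N(W)|}2+\frac{|N(W)|}2=\frac n2 .
$$
Next, $(v-u)(u+1)\le(v+1)^2/4$, and over $v\ge1$ the quotient $(v+1)^2/(v\max(v,L))$ is largest at $v=L$. Hence
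$$
g_L(u,v)\le\frac14\Big(1+\frac1L\Big)^2\frac v{u+1}, \tag{2}
$$
and Lemma 2 gives the second bound. Optimality follows from Theorem 1(1). ∎

Part of the gap between $1/2$ and $1/4$ can be recovered by a lottery.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a polynomial-time randomized rule whose regret on arbitrary profiles is at most $(1+\varepsilon)\min\{\frac1e,\frac14(1+\frac1L)^2\}$ at every resolution $L$. No randomized rule has regret below $\frac14$ at any resolution. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time randomized rule has regret below $\frac1e$ at resolution $1$.*

## 4 Proportionality as the Optimal Compromise

We now show that proportionality is also necessary for optimal regret, without restricting attention to Thiele methods.

Throughout this section we use *party-approval profiles* (Brill et al., 2024). There are $M$ parties with $k$ candidates each, and every voter approves all candidates of a nonempty set of parties. We can then fix the electorate and let $k$ grow.

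For $y\in\mathbb R^M_{\ge0}$, let $|y|=\sum_py_p$, and let $u_i(y)$ be the sum of $y_p$ over the parties that $i$ approves. An *allocation* is such a vector $x$ with $|x|=1$. Define
$$
G_x(y)=\frac1n\sum_{i:\,u_i(y)>u_i(x)}\Big(1-\frac{u_i(x)}{u_i(y)}\Big),\qquad \operatorname{reg}(x)=\sup_{|y|\le1}G_x(y).
$$
By the argument of Lemma 1, $\operatorname{reg}(x)$ is the regret of $x$ when seats are divisible and utilities are nondecreasing concave functions from $[0,1]$ to $[0,1]$ that vanish at $0$. It also approximates the regret of large committees.

**Lemma 3.** *If a committee $W$ has seat shares $x$, then*
$$
\operatorname{reg}(x)-\frac{M(L+1)}k\le\operatorname{reg}_L(A,W)\le\operatorname{reg}(x).
$$

Our first result extends Example 1 to any number of parties. It holds profile by profile.

**Theorem 4.** *Suppose that each voter approves one party and that the vote shares $\beta_1,\dots,\beta_M$ are positive, with $M\ge2$. Then $x=\beta$ is the unique allocation minimizing $\operatorname{reg}(x)$. Moreover, for fixed $L$, the seat shares of the committees minimizing $\operatorname{reg}_L(A,W)$ converge to $\beta$ as $k\to\infty$.*

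*Proof.* For a set $S$ of parties, write $\beta_S=\sum_{p\in S}\beta_p$ and $x_S=\sum_{p\in S}x_p$. By the Cauchy–Schwarz inequality, the infimum of $\sum_{p\in S}\beta_px_p/y_p$ over positive $y$ with $|y|\le1$ is $(\sum_{p\in S}\sqrt{\beta_px_p})^2$. Therefore
$$
\operatorname{reg}(x)=\max_Sr_S(x),\qquad r_S(x)=\beta_S-\Big(\sum_{p\in S}\sqrt{\beta_px_p}\Big)^2 .
$$
A second application of Cauchy–Schwarz gives $r_S(x)\ge\beta_S(1-x_S)$, with equality exactly if $x$ is proportional to $\beta$ on $S$.

In particular, $\operatorname{reg}(\beta)=\max_S\beta_S(1-\beta_S)$. Let $S$ attain this maximum and let $\bar S$ be its complement. Both sets are nonempty. For every allocation $x$,
$$
\operatorname{reg}(x)\ge\beta_{\bar S}\,r_S(x)+\beta_S\,r_{\bar S}(x)\ge\beta_S\beta_{\bar S}\,(2-x_S-x_{\bar S})=\operatorname{reg}(\beta).
$$
If equality holds throughout, then $x$ is proportional to $\beta$ on $S$ and on $\bar S$, and $r_S(x)=\beta_S\beta_{\bar S}$. The last equation gives $x_S=\beta_S$, so $x=\beta$.

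The formula above shows that $\operatorname{reg}$ is continuous. Let $x^k$ be the seat shares of a regret-minimizing committee of size $k$. Comparing it with a rounding of $k\beta$ and using Lemma 3 gives $\operatorname{reg}(x^k)\to\operatorname{reg}(\beta)$. By compactness and uniqueness, $x^k\to\beta$. ∎

When approval sets overlap, we measure proportionality by what a coalition could do with its own share of the seats.

**Definition 2.** The *disproportionality* of an allocation $x$ is
$$
D(x)=\sup_{S,\,y}\ \frac1n\sum_{i\in S}\Big(1-\frac{u_i(x)}{u_i(y)}\Big),
$$
where $S\subseteq N$ may be empty, $|y|\le|S|/n$, and $u_i(y)>0$ for all $i\in S$.

The condition $D(x)=0$ implies that $x$ is in the *core*: no coalition can use its share to help one of its members without hurting another. It also implies *average fair share*. Indeed, suppose that a fraction $\sigma$ of the voters approve a common party. Placing all of $y$ on that party shows that their average value of $u_i(x)$ is at least $\sigma-D(x)$.

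The condition can always be met. A maximizer $x$ of the Nash product $\prod_iu_i(x)$ satisfies the first-order condition $\sum_iu_i(y)/u_i(x)\le n|y|$. The inequality between the arithmetic and harmonic means then gives $D(x)=0$.

Join two voters by an edge if they approve a common party. We call a profile *$\delta$-fragmented* if every connected component of this graph has at most $\delta n$ voters. An election with many regions, each having its own parties, is an example.

**Theorem 5.** *For every $\delta$-fragmented party-approval profile and every allocation $x$,*
$$
\frac14+\frac{D(x)}4-\delta\ \le\ \operatorname{reg}(x)\ \le\ \frac14+D(x).
$$
*The upper bound holds for all party-approval profiles.*

*Proof.* For the upper bound we show that every $y\ge0$, of any size, satisfies
$$
G_x(y)\le\frac{|y|}4+D(x). \tag{3}
$$
Let $S=\{i:u_i(y)>u_i(x)\}$, let $\sigma=|S|/n$, and let $Q=\frac1n\sum_{i\in S}u_i(x)/u_i(y)$. Then $G_x(y)=\sigma-Q$. If $\sigma=0$ or $|y|\le\sigma$, then $G_x(y)\le D(x)$ by definition. Otherwise, Definition 2 applied to $S$ and $\sigma y/|y|$ gives $\sigma-Q|y|/\sigma\le D(x)$. Hence
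$$
G_x(y)\le\sigma-\frac{\sigma^2}{|y|}+\frac{\sigma}{|y|}D(x)\le\frac{|y|}4+D(x).
$$

For the lower bound, take a pair $(S,y)$ as in Definition 2. Let $d$ be its value and let $\sigma=|S|/n$. For a small $\eta>0$, define the strictly positive allocation $x'$ by $x'_p=(1-\eta)x_p+\eta/M$. Then
$$
G_x(2y)\ge\frac{\sigma+d}2,\qquad G_x(2x')\ge1-\frac1{2(1-\eta)} .
$$

We build a competing vector by choosing one of three options for each component: its parties receive their amounts under $2y$, their amounts under $2x'$, or nothing. Different components approve disjoint sets of parties, so both the size and the gain $G_x$ add up over components.

First allow fractional choices. In every component, put weights $\frac12$, $\frac{1-\sigma}2$ and $\frac\sigma2$ on the three options. The weighted total size is at most $|y|+1-\sigma\le1$. The weighted total gain is at least
$$
\frac{\sigma+d}4+\frac{1-\sigma}2\Big(1-\frac1{2(1-\eta)}\Big),
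$$
which tends to $\frac14+\frac d4$ as $\eta\to0$.

Maximizing the weighted gain subject to weighted size at most $1$ is a linear program. Apart from nonnegativity, it has one constraint per component and one size constraint. At an optimal vertex, therefore, at most one component uses more than one option. Give that component nothing. This loses at most $\delta$ in gain and leaves a vector of size at most $1$. Letting $\eta\to0$, we obtain $\operatorname{reg}(x)\ge\frac14+\frac d4-\delta$. Taking the supremum over $(S,y)$ completes the proof. ∎

The *$t$-fold replication* of a profile consists of $t$ copies with disjoint voters and parties. An allocation $x$ is replicated by using $x/t$ in each copy. The replicated profile is $\frac1t$-fragmented, so none of its allocations has regret below $\frac14-\frac1t$.

**Corollary 1.**

1. *On any party-approval profile, $D(x)=0$ if and only if every replication of $x$ has regret at most $\frac14$.*
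2. *Let $\mathcal R$ be any rule with $\operatorname{reg}_\infty(\mathcal R)=\frac14$. Fix a $\delta$-fragmented party-approval electorate, and let $x^k$ be the seat shares of a winning committee of size $k$. Then $\limsup_{k\to\infty}D(x^k)\le4\delta$.*

*Proof.* (1) Suppose $D(x)=0$. A competing vector $(y^1,\dots,y^t)$ for the replication has gain $\frac1t\sum_sG_x(ty^s)$, which is at most $\frac14$ by (3). Conversely, replication does not decrease $D$, because a pair $(S,y)$ can be replicated too. Theorem 5 therefore gives $D(x)\le4/t$ for all $t$.

(2) By Theorem 5 and Lemma 3,
$$
\frac{D(x^k)}4\le\operatorname{reg}_L(\mathcal R)-\frac14+\delta+\frac{M(L+1)}k .
$$
Let $k\to\infty$ and then $L\to\infty$. ∎

Regret also distinguishes between rules that satisfy the usual proportionality axioms.

**Example 2.** Consider eleven voters, of whom four approve $\{a\}$, three approve $\{a,c\}$, three approve $\{b,c\}$, and one approves $\{b\}$. Let $k$ be a multiple of $11$. Equal Shares first spends the budgets of the seven supporters of $a$ on party $a$, and then those of the other four voters on party $b$. The six supporters of $c$ have an average share of $\frac12$, so $D\ge\frac6{11}-\frac12=\frac1{22}$.

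The rule behaves in the same way in each copy of a $t$-fold replication when $11t$ divides $k$. By Theorem 5 and Lemma 3, Equal Shares has regret at least $\frac14+\frac1{88}$ at every resolution.

One might suspect that these conclusions depend on voters having different utility functions. For a natural class of apportionment methods they do not.

**Proposition 2.** *Suppose that each voter approves one party, and that divisible seats are allocated in proportion to $h(n_p)$, where $n_p\ge1$ is the number of voters of party $p$ and $h$ is a fixed positive function. The loss in average utility is at most $\frac14$ for every such profile and every common utility function with values in $[0,1]$ if and only if $h(b)=b\,h(1)$ for all $b$.*

## 5 Multiplicative Guarantees under Unknown Utilities

We return to arbitrary profiles and to ratios, the measure used by Lackner and Skowron.

**Definition 3.** The *individual guarantee* of a rule for committee size $k$ is the infimum of
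$$
\frac{\sum_if_i(u_i(W))}{\max_T\sum_if_i(u_i(T))}
$$
over all profiles, winning committees $W$, and utility functions with $f_i(1)=1$. The *common guarantee* is the same infimum restricted to $f_1=\dots=f_n$.

**Theorem 6.** *Every rule, even a randomized one, has an individual guarantee of at most $2/\sqrt k$. This holds already if each voter has the AV or the CC utility function. The individual guarantee of PAV is at least $2/(\sqrt k+5)$.*

By comparison, $\alpha$-CC-AV has an individual guarantee of at most $3/k$. To see this, take the profile of Proposition 1 with $M=1$, give the lone voter the AV utility, and give the other two voters the CC utility. Allowing both types in one electorate thus reverses the comparison between PAV and $\alpha$-CC-AV.

If all voters are known to share one utility function, non-proportional rules do have an advantage. However, no constant guarantee covers the whole range between AV and CC.

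**Theorem 7.** *The best common guarantee of any rule, deterministic or randomized, is $(1+o(1))\ln\ln k/\ln k$ as $k\to\infty$. A deterministic polynomial-time rule attains it.*

## 6 Conclusions and Directions for Future Research

A utilitarian designer who does not know how voters value additional representatives has a reason to be proportional. PAV is minimax optimal in the senses of Theorems 1, 2 and 6, and in the settings of Section 4 optimal regret requires proportionality.

Several questions remain open. On arbitrary profiles with $2\le L<\infty$, we know the optimal deterministic regret only up to an additive $O(1/L)$. Without computational limits, the optimal regret of lotteries at resolution $1$ lies between $1/4$ and $1/e$. Our necessity results for overlapping ballots assume that every party can fill all seats and that the electorate is fragmented or replicated; we do not prove a converse for arbitrary profiles. Finally, for a common utility function at resolution $1$, we do not know whether a single committee can always achieve regret $1/4+o(1)$.

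## A Proof Details from Section 3

**Proof of Theorem 3.** We use two published results.

- *Srinivasan (2001).* Given a rational $z\in[0,1]^C$ with $\sum_cz_c=k$, one can sample in polynomial time a set $W$ of size $k$ such that $\Pr[c\in W]=z_c$ for all $c$, and $\Pr[B\cap W=\emptyset]\le\prod_{c\in B}(1-z_c)$ for all $B\subseteq C$.
- *Feige (1998).* For every $\gamma>0$, it is NP-hard to distinguish profiles in which some committee represents all voters from profiles in which every committee represents at most a fraction $1-1/e+\gamma$ of them.

*The rule.* Call $z$ feasible if $z\in[0,1]^C$ and $\sum_cz_c=k$, and let $u_i(z)=\sum_{c\in A(i)}z_c$. Let $z^*$ maximize $\sum_i\ln u_i(z)$ over feasible vectors. The first-order condition gives $\sum_iu_i(z)/u_i(z^*)\le n$ for all feasible $z$. In particular, $u_i(z^*)\ge1/n$ for all $i$. After adding these lower bounds as constraints, convex optimization finds in polynomial time a rational feasible $z$ whose objective is within any fixed $\eta>0$ of the optimum.

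Let $r_i=u_i(z)/u_i(z^*)$. Then $\sum_i(r_i-1-\ln r_i)\le\eta$. Each term is nonnegative, and it is at least $(1-r_i)^2/2$ if $r_i\le1$. Hence $r_i\ge1-\sqrt{2\eta}$. For small enough $\eta$, every committee $T$ therefore satisfies
$$
\sum_i\frac{v_i}{u_i(z)}\le(1+\varepsilon)n. \tag{4}
$$
The rule samples $W$ from $z$ by Srinivasan's method.

*Its regret.* Fix a voter $i$ with $v=v_i\ge1$, and write $U=u_i(W)$ and $m=u_i(z)$. For $t\in[0,1]$ we have $t^U=\prod_{c\in A(i)}\big(t+(1-t)\mathbf 1[c\notin W]\big)$, with the convention $0^0=1$. Expanding this product and applying Srinivasan's inequality to each term gives
$$
\mathbb E\,t^U\le\prod_{c\in A(i)}\big(1-(1-t)z_c\big)\le e^{-(1-t)m}.
$$
By Bernoulli's inequality,
$$
\mathbb E\,g_L(U,v)\le\mathbb E\,(1-U/v)^+\le\mathbb E\,(1-1/v)^U\le e^{-m/v}\le\frac{v}{e\,m}.
$$
Moreover, $\mathbb E\frac1{U+1}=\int_0^1\mathbb E\,t^U\,dt\le\frac1m$, so (2) gives $\mathbb E\,g_L(U,v)\le\frac14(1+\frac1L)^2\frac vm$. The voter's expected loss is at most $\mathbb E\,g_L(U,v)$, and voters with $v_i=0$ lose nothing. Summing over voters and using (4) proves the upper bound.

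*Lower bounds.* Take $k=L$ and two voters with disjoint lists of length $L$. Under any lottery, one of them expects at most $L/2$ seats. Give her the utility function $f(j)=j/L$, and give the other voter the zero function. The regret is at least $1/4$.

Finally, suppose that a polynomial-time randomized rule has regret at most $1/e-2\gamma$ at resolution $1$, for some $\gamma>0$. Give all voters the CC utility. If some committee represents everyone, the rule represents an expected fraction of at least $1-1/e+2\gamma$. With probability at least $\gamma$ it then represents a fraction greater than $1-1/e+\gamma$. By Feige's theorem, $\mathrm{NP}=\mathrm{RP}$. ∎

## B Proof Details from Section 4

**Proof of Lemma 3.** The upper bound follows from Lemma 1 and $g_L\le g_1$.

For the lower bound, let $\varepsilon=M(L+1)/k$. We may assume $\varepsilon<1$. Given $y$ with $|y|\le1$, assign $\lceil(1-\varepsilon)ky_p\rceil+L$ seats to each party $p$. This uses at most $k$ seats, and we fill the rest arbitrarily to obtain $T$. Every voter has $v_i\ge L$ and $v_i\ge(1-\varepsilon)k\,u_i(y)$. For a voter with $u_i(y)>u_i(x)$, put $a=u_i(x)/u_i(y)$. Then
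$$
g_L(u_i,v_i)\ge\Big(1-\frac a{1-\varepsilon}\Big)^+\ge1-a-\varepsilon .
$$
Hence $\operatorname{reg}_L(A,W)\ge G_x(y)-\varepsilon$. ∎

**Proof of Proposition 2.** If $h$ is linear, the allocation is $\beta$, and $\operatorname{reg}(\beta)=\max_S\beta_S(1-\beta_S)\le\frac14$.

For the converse we adapt the profile behind Lackner and Skowron's bound of $3/4$ for proportional rules. Take one party with $tb$ voters and $t$ parties with $b$ voters each. The large party gets the share $z=h(tb)/(h(tb)+t\,h(b))$.

Under $f(s)=s$, an average utility of $\frac12$ is possible, and the method achieves at most $\frac z2+\frac1{2t}$. Thus $z\ge\frac12-\frac1t$.

Under $f(s)=\min(1,(t+1)s)$, an average utility of $1$ is possible, and the method achieves at most $\frac12+\frac{(1-z)(t+1)}{2t}$. Thus $z\le\frac12+\frac1{2(t+1)}$.

Hence $z\to\frac12$ as $t\to\infty$, which means that $h(tb)/(tb)\to h(b)/b$. The case $b=1$ shows that $h(t)/t\to h(1)$. Therefore $h(b)/b=h(1)$ for all $b$. ∎

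## C Proof Details from Section 5

**Proof of Theorem 6.** *Upper bound.* Take $P=\lceil\sqrt k\rceil$ voters with disjoint lists of length $k$. One of them expects at most $k/P$ seats. Give her the AV utility and give the others the CC utility. The rule achieves welfare at most $k/P+P-1\le2\sqrt k$, whereas her own list achieves $k$.

*Lower bound for PAV.* Let $\rho=2/(\sqrt k+5)\le\frac13$ and $\mu=1-\rho\ge2\rho$. We claim that every utility function with $f(1)=1$ and all integers $0\le u,v\le k$ satisfy
$$
f(u)-\rho f(v)+\mu\Big(\frac v{u+1}-\mathbf 1[u\ge1]\Big)\ge0. \tag{5}
$$
Summing (5) over the voters and applying Lemma 2 gives $\sum_if_i(u_i)\ge\rho\sum_if_i(v_i)$, as required.

If $u=0$, then (5) follows from $f(v)\le v$. If $u\ge1$ and $v\le u$, it follows from $f(u)-\rho f(v)\ge\mu f(u)\ge\mu$. Now let $v>u\ge1$. Concavity gives $f(u)-\rho f(v)\ge f(u)(1-\rho v/u)$ and $1\le f(u)\le u$. There are two cases.

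If $\rho v\le u$, the left side of (5) is at least $1-\frac{\rho v}u+\frac{\mu v}{u+1}-\mu$. This is nonnegative because $\frac\mu{u+1}\ge\frac\rho u$.

If $\rho v>u$, then $v\ge4$. Put $s=\sqrt v\ge2$, so that $\rho\le2/(s+5)$. We have $u+1+\frac{\mu v}{u+1}\ge2\sqrt\mu\,s\ge2\mu s$. The left side of (5) is therefore at least
$$
u-\rho v+\frac{\mu v}{u+1}-\mu\ \ge\ 2s-2-\rho(s^2+2s-1)\ \ge\ \frac{4(s-2)}{s+5}\ \ge\ 0 .
$$
This proves (5). ∎

**Proof of Theorem 7.** For $1\le\ell\le k$, let $\operatorname{sc}_\ell(X)=\sum_i\min(u_i(X),\ell)$, and let $O_\ell$ be its maximum over committees. Every utility function is a nonnegative combination of the functions $\min(\cdot,\ell)$. It therefore suffices to consider these $k$ objectives. We assume throughout that $k$ is large.

*The rule.* Let
$$
R=\Big\lceil\frac{\ln k}{(\ln\ln k)^2}\Big\rceil,\qquad r=\Big\lceil\frac{\ln k}{\ln R}\Big\rceil,\qquad q=\Big\lfloor\frac kr\Big\rfloor .
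$$
Then $r=(1+o(1))\ln k/\ln\ln k$ and $R/r\to0$. For each $t=0,\dots,r-1$, build a set $X_t$ from the empty set by $q$ greedy steps for the objective $\operatorname{sc}_{R^t}$. Return any committee $W$ that contains all the sets $X_t$.

Fix $\ell$, and choose $t$ such that $j=R^t$ satisfies $j\le\ell\le Rj$. Let $T$ attain $O_\ell$. At any stage $X$ of the construction of $X_t$, the marginal gains of the candidates in $T\setminus X$ sum to at least
$$
\sum_{i:\,u_i(X)<j}\big(v_i-u_i(X)\big)\ \ge\ \sum_i\big(\min(v_i,\ell)-R\min(u_i(X),j)\big)\ =\ O_\ell-R\operatorname{sc}_j(X).
$$
The inequality holds because $\ell\le Rj$, so voters with $u_i(X)\ge j$ contribute at most $0$ to the middle sum. Each greedy step thus gains at least $(O_\ell-R\operatorname{sc}_j(X))/k$. After $q$ steps,
$$
\operatorname{sc}_\ell(W)\ge\operatorname{sc}_j(X_t)\ge\frac{O_\ell}R\Big(1-\Big(1-\frac Rk\Big)^q\Big)=(1-o(1))\frac{O_\ell}r ,
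$$
uniformly in $\ell$.

*Upper bound.* Now let $a=\lceil\ln\ln k\rceil$, $b=\lceil\ln k\rceil$ and $r=\lfloor\ln k/\ln(ab)\rfloor$. Again $r=(1+o(1))\ln k/\ln\ln k$. For $t=1,\dots,r$, put $\ell_t=(ab)^t\le k$.

Build a party-list profile with $r$ classes of parties. Class $t$ has $\lceil k/\ell_t\rceil\le2k/\ell_t$ parties, each with $a^t$ voters and $k$ candidates. Spreading all seats evenly over class $t$ shows that $O_{\ell_t}\ge ka^t$.

If a committee $W$ gives $k_s$ seats to class $s$, then
$$
\operatorname{sc}_{\ell_t}(W)\le\sum_{s\le t}k_sa^s+\ell_t\sum_{s>t}\frac{2k}{\ell_s}a^s\le\sum_{s\le t}k_sa^s+\frac{2ka^t}{b-1}.
$$
Dividing by $ka^t$ and summing over $t$ gives
$$
\sum_{t=1}^r\frac{\operatorname{sc}_{\ell_t}(W)}{O_{\ell_t}}\le\frac a{a-1}+\frac{2r}{b-1}=1+o(1).
$$
The same bound holds in expectation for any lottery. Hence, for some $t$, the rule achieves at most a fraction $(1+o(1))/r$ of $O_{\ell_t}$. ∎
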